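# Halving the exponent on i.i.d. data: exact halfspace fitting for every distribution, and exact LMS for light-tailed nondegenerate designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The least median-of-squares (LMS) hyperplane of $n$ points in $\mathbb R^d$ can be computed in about $n^d$ time. So can a halfspace that misclassifies the fewest of $n$ labeled points in $\mathbb R^d$. No smaller worst-case exponent is known for either problem. We show that on independent, identically distributed (i.i.d.) data, essentially half of this exponent suffices.

For fixed $d\ge2$ and $\delta>0$ we give a deterministic branch-and-bound algorithm that is exact on every input. For the halfspace problem, its expected running time is $O(n^{d/2+\delta})$ on samples from *every* distribution. The same bound holds for LMS if the explanatory variables have finite moments of all orders and give probability less than $1/2$ to each hyperplane. The conditional distribution of the response is arbitrary. For $d\ge3$, a smaller exponent holding uniformly over the distributions we allow would improve the worst-case exponent of the halfspace problem. Our bounding routine also gives a deterministic $\varepsilon$-quantile approximation to LMS in $O(n\log n+\varepsilon^{-d-\delta})$ worst-case time.

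*Keywords:* Least median-of-squares regression; Densest hemisphere; Empirical risk minimization; Branch-and-bound; Hyperplane arrangements

## 1. Introduction

Several basic estimators are defined by counting the data points in a region. Counting makes them insensitive to outliers, and it also makes them expensive to compute. We study two such problems.

In the first, we are given observations $(x_i,y_i)$, $1\le i\le n$, where $y_i\in\mathbb R$ and $x_i\in\mathbb R^d$ has first coordinate 1. Thus $d=2$ is line fitting. The *open slab* with parameter $\theta\in\mathbb R^d$ and half-width $w$ is the set $|y-x\cdot\theta|<w$. Closed slabs are defined likewise. Let $w^*(k)$ be the least half-width of a closed slab holding at least $k$ observations. Fix $0<q<1$ and put $k=\lceil qn\rceil$. The *LMS problem* asks for a slab attaining $w^*(k)$. The choice $q=1/2$ gives the estimator of Rousseeuw (1984).

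In the second, the *densest hemisphere problem*, we are given $h_1,\dots,h_n\in\mathbb R^{d+1}$ and must maximize
$$F(z)=|\{i: h_i\cdot z>0\}|.$$
For points $p_i\in\mathbb R^d$ with labels $\sigma_i=\pm1$, taking $h_i=\sigma_i(1,p_i)$ gives empirical risk minimization over halfspaces with 0–1 loss. The maximum score estimator (Manski, 1975) and the Tukey depth of a fixed point in $\mathbb R^{d+1}$ are also instances.

### 1.1. Exact algorithms

Edelsbrunner and Souvaine (1990) compute the LMS line in $O(n^2)$ time. In dimension $d$ there are randomized algorithms taking $O(n^d\log n)$ time (Erickson et al., 2006) and $O(n^d)$ time (Bernholt, 2005). The exponent $d$ for the hemisphere problem goes back to Johnson and Preparata (1978). To our knowledge, neither exponent has been lowered for general inputs.

Conditional lower bounds appear in Erickson et al. (2006) and Munteanu et al. (2026). The 3SUM hypothesis, long the main evidence in the plane, has been refuted (Alman and Vassilevska Williams, 2026).

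### 1.2. Approximation and branch-and-bound

An *$\varepsilon$-quantile approximation* is a closed slab of half-width at most $w^*(k)$ holding at least $(1-\varepsilon)qn$ observations. Mount et al. (2000) compute one deterministically in $O(n\log n+\varepsilon^{-O(d)})$ time. For halfspaces, Matheny and Phillips (2021) attain additive error $\varepsilon n$ by a Monte Carlo algorithm, in $O(n+\varepsilon^{-d})$ time up to logarithmic factors.

Mount et al. (2007) introduced *slope decomposition*, a planar branch-and-bound method, and analyzed it as a quantile approximation. In their experiments it was also fast as an exact algorithm, even on samples with no linear trend. They asked why, and whether branch-and-bound can be carried to higher dimensions.

### 1.3. Summary of results

We give a branch-and-bound algorithm for every fixed dimension, and we show that the randomness of sampling makes it fast. It needs no linear model, margin condition, density or unique population optimum.

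For LMS we assume that, for some positive constants $\alpha,\Gamma,\gamma$,
$$\mathrm E\|x\|^\alpha\le\Gamma,\qquad \Pr[\,|x\cdot u|\le\gamma\,]\le q-\gamma\quad\text{for every unit }u\in\mathbb R^d. \tag{D}$$
This restricts only the design. For fixed $d\ge2$ and $\delta>0$ we prove the following.

- On i.i.d. samples from any distribution, the hemisphere problem is solved exactly in expected time $O(n^{d/2+\delta})$ (Theorem 2).
- On i.i.d. samples satisfying (D), LMS is solved exactly in expected time $O(n^{d/2+d/\alpha+\delta})$. If all moments of the design are finite, the term $d/\alpha$ disappears (Theorem 2 and Corollary 1).
- For $d\ge3$, a uniform bound with exponent below $d/2$ in either setting would give a randomized worst-case exponent below $d$ for the hemisphere problem on integer inputs (Theorem 3).
- On every input, an $\varepsilon$-quantile approximation is found deterministically in $O(n\log n+\varepsilon^{-d-\delta})$ time (Theorem 1).

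The distributions in Theorem 2 may depend on $n$ and may have atoms. In particular, the first result covers a bootstrap resample of any data set.

The algorithm subdivides the parameter space into simplices. In a simplex crossed by about $m$ constraints, it approximates the optimum to within $\sqrt m$, which takes about $m^{d/2}$ time. We prove that the solutions within $\sqrt m$ of optimal form a few clusters, each of diameter about $m$ when distance is counted in observations. Such a cluster meets only about $(n/m)^{d/2}$ simplices. Every level of the search therefore costs about $n^{d/2}$.

The clustering statement is the main step. Related phenomena are known. Kim and Pollard (1990) locate the optimum under smoothness assumptions. Caponnetto and Rakhlin (2006) show that, for a fixed distribution, the almost-minimizers over a Donsker class have vanishing diameter. Beier and Vöcking (2006) use the gap between the best two solutions to turn approximate algorithms into exact ones when coefficients have bounded densities. We need a bound that is uniform in the distribution, holds at every scale, and controls an expectation. It comes from a separation property of arbitrary set systems (Lemma 6).

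Section 2 collects the tools. Sections 3 and 4 present the approximate and exact algorithms. Section 5 analyzes the exact algorithm, and Section 6 treats optimality.

## 2. Computational methods

We count arithmetic operations and comparisons on real numbers. No general position is assumed. Constants may depend on $d,q,\delta$ and the constants in (D), but an exponent written $O(\delta)$ hides a factor depending only on $d$.

### 2.1. LMS as a hemisphere problem

Fix $w>0$ and write $z=(z_0,z_0\theta)$ with $z_0>0$. Observation $i$ gives the two homogeneous linear *constraints*
$$z_0\bigl(w+(y_i-x_i\cdot\theta)\bigr)>0,\qquad z_0\bigl(w-(y_i-x_i\cdot\theta)\bigr)>0 .$$
At least one always holds, and both hold exactly when the observation lies in the open slab. For these $2n$ constraints, $F(z)$ is therefore $n$ plus the number of observations in the slab.

The constraints form two *groups*, one for each sign. Within a group, changing $w$ only translates the intercept, which is an invertible linear change of $z$.

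### 2.2. Cells, arrangements and levels

A *cell* is an open simplicial cone in $\mathbb R^{d+1}$. We identify it with a cross-section, an open $d$-simplex. Its *center* is the sum of its generators. A constraint holds throughout a cell, fails throughout it, or *crosses* it. The *root cells* are the open orthants, restricted to $z_0>0$ for LMS.

To *split* a cell by $s$ constraints, form their arrangement inside it and take the bottom-vertex triangulation of each full-dimensional region, ordering vertices by the indices of their defining hyperplanes. This gives $O((s+1)^d)$ *children* in $(s+1)^{O(1)}$ time. Each set $\{F\ge t\}$ is open, so the maximum of $F$ on a cell is attained in a child. Likewise, the overall maximum is attained in a root cell.

**Lemma 1.** *Split a cell by $s$ constraints and fix one child. The number of children separated from it by at most $a$ of these constraints is $O\bigl((s+1)^{\lfloor d/2\rfloor}(a+1)^{\lceil d/2\rceil}\bigr)$.*

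**Proof.** Include the facets of the cell among the hyperplanes. In a simple arrangement, the stated expression bounds the number of vertices separated from a given region by at most $a$ hyperplanes (Clarkson and Shor, 1989). Each vertex belongs to $O(1)$ flags, that is, maximal chains of faces. A region is triangulated into no more simplices than it has flags.

If the arrangement is not simple, translate its hyperplanes by small generic amounts. Every region survives with the same sign vector. Its normal fan is refined, so its number of flags does not decrease. □

### 2.3. Thinning a list of constraints

**Lemma 2.** *Let $H$ be a list of $t$ positively weighted constraints of total weight $W$. The following can be computed deterministically.*

*(a) For $0<\varepsilon\le1$, in $O(t\log t+\varepsilon^{-d-\delta})$ time: a reweighted sublist of size $O(\varepsilon^{-d})$ and total weight $W$, in which the weight satisfied at any $z$ differs by at most $\varepsilon W$ from that in $H$.*

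*(b) For $r\ge2$, in $t\,r^{O(1)}$ time: a sublist of size $O(r\log r)$ such that any cell it does not cross is crossed by weight at most $W/r$ of $H$.*

**Proof.** Replace heavy constraints by copies, leaving at most $2t$ constraints, each of weight at most $W/t$. Part (b) is then the construction of a $1/(2r)$-net in a range space of bounded dimension (Chazelle and Matoušek, 1996).

For (a), merge the zero vectors and scale the others onto the boundary of a cube. Treat each facet as a copy of $\mathbb R^d$. Matoušek (1992) partitions $t$ points into classes of size between $s$ and $2s$, each enclosed in a relatively open simplex, so that a hyperplane crosses $O((t/s)^{1-1/d})$ of the simplices. For any fixed $\delta'>0$ this takes $O(t\log t)$ time if $s\ge t^{\delta'}$, and $O(t^{1+\delta'})$ time in general.

Take $s$ to be a small constant times $\varepsilon^dt$. If this is below 2, keep the whole list. Otherwise replace each class by one member carrying the weight of the class. Only crossed classes cause error, and their total weight is at most $\varepsilon W$. The time bound follows for small $\delta'$, since $s<t^{\delta'}$ forces $t=O(\varepsilon^{-d/(1-\delta')})$. □

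For LMS we apply Lemma 2 to each group separately. By Section 2.1, this can be done without knowing $w$.

### 2.4. Searching over widths

Let $k^-\le k$. A *test* is a deterministic procedure that takes $w>0$ and does one of two things. It *accepts*, returning at least $k^-$ observations that lie in an open slab of half-width $w$. Or it *rejects*, which is allowed only if no such slab holds $k$ observations.

A test is *batched* if it uses $w$ only through $O(1)$ batches of sign queries on polynomials of bounded degree, each batch determined by the answers to earlier ones. The next lemma is a form of parametric search (Megiddo, 1983).

**Lemma 3.** *Suppose a batched test takes time at most $T\ge n$ for every $w$. Then a closed slab of half-width at most $w^*(k)$ holding at least $k^-$ observations can be found in $O(T\log T)$ time.*

**Proof.** Maintain an interval $(w^-,w^+)$ such that the test rejects at $w^-$ or $w^-=0$, and accepts at $w^+$ or $w^+=\infty$. Simulate the test for an unspecified $w$ in this interval.

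For each batch, sort the roots of its polynomials. By binary search with $O(\log T)$ actual tests, shrink the interval until it contains no root. This does not require the test to be monotone. A sign query at a root takes $O(1)$ operations by Sturm sequences.

At the end, the test has one output throughout the interval. If it accepts, the returned set fits in a closed slab of half-width $w^-\le w^*(k)$. If it rejects, then $w^+\le w^*(k)$, and we use the set returned at $w^+$. In both cases, linear programming finds the narrowest slab containing the set in $O(n)$ time (Megiddo, 1984). □

Our tests will be batched, for the following reason. A split is determined by the signs of the determinants formed from its constraints and the facet normals of the cell. The relation of a constraint to a cell is determined by its signs at the generators. We process all cells of one depth together, and the depth is bounded. So there are $O(1)$ batches, and all generators and centers have coordinates that are polynomials in $w$ of bounded degree.

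## 3. A deterministic quantile approximation algorithm

The procedure in Fig. 1 alternates between thinning a list and splitting a cell. The subdivision is a hierarchical cutting (Chazelle, 1993). Thinning its lists on the way down is an idea of Matheny and Phillips (2021), who use random sampling. We use Lemma 2(a) because an exact search needs bounds that never fail.

> **approxMax**$(\Delta,H,g)$:
>
> 1. Let $t=|H|$. If $t\le g$, return the center of $\Delta$. Let $J=\lceil1/\delta\rceil$ and $r=\lceil(4t/g)^{1/J}\rceil$.
> 2. Give $\Delta$ the list $H$, with unit weights, and credit 0.
> 3. For $j=0,\dots,J-1$ and each cell of depth $j$:
>    - (a) Thin its list by Lemma 2(a), with additive error $g/(4J)$.
>    - (b) Apply Lemma 2(b) to the thinned list, and split the cell by the result.
>    - (c) Give each child the thinned constraints that cross it. Its credit is its parent's credit plus the weight of the thinned constraints that hold throughout it.
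> 4. Return the center of a depth-$J$ cell of greatest credit.

*Fig. 1. The bounding routine.*

**Lemma 4.** *The point returned by approxMax satisfies at most $g$ fewer constraints of $H$ than the best point of $\Delta$. The running time is $O(t\log t+(1+t/g)^{d+O(\delta)})$.*

**Proof.** A list at depth $j$ has weight at most $t/r^j$. At any point of a depth-$J$ cell, the credit thus differs from the true count by at most $J\cdot g/(4J)+t/r^J\le g/2$. Some such cell contains a best point, which proves the first claim.

There are $O((r\log r)^{dj})$ cells at depth $j$, and their thinned lists have size $O(r^{d(J-j)})$. Apart from the term $t\log t$ at the root, each takes time $O(r^{(d+\delta)(J-j)+C})$, where $C$ depends only on $d$. Since $r^J=O(t/g)$, the second claim follows. □

**Theorem 1.** *Fix $d\ge2$, $0<q<1$ and $\delta>0$. For any $n$ observations and $0<\varepsilon<1$, an $\varepsilon$-quantile approximation can be computed deterministically in $O(n\log n+\varepsilon^{-d-\delta})$ time.*

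**Proof.** Run approxMax on each root cell, with all $2n$ constraints and $g=\varepsilon qn$. Accept if one of the resulting slabs holds at least $k^-=\lceil(1-\varepsilon)qn\rceil$ observations. This is a batched test. The first thinning does not depend on $w$ and is done once. After that, a test takes $O(n+\varepsilon^{-d-O(\delta)})$ time. Apply Lemma 3 and rescale $\delta$. □

## 4. An exact approach: simplex decomposition

Let $J=\lceil1/\delta\rceil$, and for $0\le j\le J$ put
$$n_j=\lceil n^{j/J}\rceil,\qquad m_j=n/n_j,\qquad g_j=\sqrt{m_j}.$$
The root cells have level 0. A cell of level $j$ is split by those constraints of the first $n_{j+1}$ observations that cross it. No constraint crosses a cell of level $J$.

Each cell that is visited stores the list of all constraints crossing it, together with the number that hold throughout it. Fig. 2 gives the search. For hemispheres it maximizes $F$. For LMS it is a test with $k^-=k$, to which we apply Lemma 3.

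> **decompose**: Start with the root cells. For $j=0,\dots,J$:
>
> 1. For each current cell $\Delta$ with list $H$, compute $z_\Delta=\text{approxMax}(\Delta,H,g_j)$ and evaluate $F(z_\Delta)$.
> 2. *Hemisphere.* Let $v$ be the best value found so far. Call $\Delta$ *active* if $F(z_\Delta)+g_j>v$.
>
>    *LMS.* If some $F(z_\Delta)\ge n+k$, accept. Otherwise call $\Delta$ *active* if $F(z_\Delta)+g_j\ge n+k$.
> 3. If $j<J$, replace the current cells by the children of the active cells.
>
> Finally, return the best point found (hemisphere) or reject (LMS).

*Fig. 2. Simplex decomposition.*

In the hemisphere problem, call $z$ *$g$-critical* if $F(z)\ge\max F-g$. Call an open slab *$g$-critical* if its count is within $g$ of $k$ and no open slab of the same half-width exceeds that count by more than $g$.

**Lemma 5.** *On every input, decompose is correct and takes polynomial time. If $\Delta$ is active at level $j$, then $z_\Delta$, or its slab, is $2g_j$-critical.*

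**Proof.** By Lemma 4, a discarded cell has no point better than $v$ in the hemisphere case, and no point of value at least $n+k$ in the LMS case. On a cell of level $J$, the function $F$ is constant. This proves correctness. The tree has bounded depth and polynomial degree, which gives the time bound.

For hemispheres, $v\ge\max F-g_j$ in Step 2, so an active cell has $F(z_\Delta)\ge\max F-2g_j$. For LMS, if the test does not accept at level $j$, then $\max F<n+k+g_j$. An active cell then has $n+k-g_j\le F(z_\Delta)<n+k$. □

## 5. Analysis of the simplex-decomposition algorithm

**Theorem 2.** *Fix $d\ge2$ and $\delta>0$. There are deterministic algorithms, exact on every input, with the following expected running times on $n$ i.i.d. observations.*

*(a) For the densest hemisphere problem in $\mathbb R^{d+1}$: $O(n^{d/2+\delta})$, uniformly over all distributions.*

*(b) For LMS with fixed $0<q<1$: $O(n^{d/2+d/\alpha+\delta})$, uniformly over all distributions satisfying (D) with given $\alpha,\Gamma,\gamma$.*

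Throughout the proof, $n$ is large and $\ell=\ln n$. An event is *overwhelming* if it fails with probability $\exp(-\Omega(\ell^2))$. Polynomially many such events hold together overwhelmingly. We use Bernstein's inequality in this form: a sum of independent $O(1)$-bounded variables with total variance at most $V$ is overwhelmingly within $\ell\sqrt V+\ell^2$ of its mean.

### 5.1. Separating the members of a set system

The first lemma gives the sets of a family fixed offsets. Any one set can then be made to beat all the others by a perturbation of unit length.

**Lemma 6.** *Let $\mathcal A$ be a family of $M\ge2$ subsets of a finite set $\Omega$. There are vectors $U_A\in\mathbb R^\Omega$ with $\|U_A\|\le1$, and reals $\beta_A$, such that for all $A,B\in\mathcal A$,*
$$U_A\cdot(1_A-1_B)+\beta_A-\beta_B\ \ge\ \frac{\sqrt{|A\triangle B|}}{9\ln M}.$$

**Proof.** Let $G$ be a standard Gaussian vector in $\mathbb R^\Omega$. Given offsets $a=(a_A)$, let $K_A$ be the polyhedron of values of $G$ for which $A$ maximizes $G\cdot1_A+a_A$.

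We first choose the offsets so that every $K_A$ has probability $1/M$, as in Aurenhammer et al. (1998). The convex function $\Psi(a)=\mathrm E\max_A(G\cdot1_A+a_A)$ is at least $\max_Aa_A$, so it has a minimum on $\sum_A a_A=0$. Ties have probability zero, so $\Psi$ is differentiable, with partial derivatives $\Pr[G\in K_A]$. At the minimum these are all equal.

Let $c_A=\mathrm E[G\mid G\in K_A]$ and $L=\sqrt{2\ln M}>1$. Jensen's inequality gives
$$e^{\|c_A\|^2}\le\mathrm E[e^{c_A\cdot G}\mid G\in K_A]\le Me^{\|c_A\|^2/2},$$
so $\|c_A\|\le L$.

Fix $B\ne A$, and let $v$ be the vector of length $1/L$ in the direction $1_A-1_B$. For every $C\in\mathcal A$,
$$(1_A-1_B)\cdot(1_A-1_C)=|(A\triangle B)\cap(A\triangle C)|\ge0 .$$
Hence $K_A+v\subseteq K_A$. By Jensen's inequality again,
$$\frac{\Pr[G\in K_A+v]}{\Pr[G\in K_A]}=\mathrm E\bigl[e^{-v\cdot G-\|v\|^2/2}\mid G\in K_A\bigr]\ge e^{-3/2}.$$

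The affine function $G\cdot(1_A-1_B)+a_A-a_B$ is nonnegative on $K_A$ and at least $\sqrt{|A\triangle B|}/L$ on $K_A+v$. Its value at $c_A$ is its conditional mean, so this value is at least $e^{-3/2}\sqrt{|A\triangle B|}/L$. Take $U_A=c_A/L$ and $\beta_A=a_A/L$, and note that $2e^{3/2}<9$. □

### 5.2. Critical solutions form few clusters

Let $P$ be uniform on a finite set $\Omega$, and let $\mathcal A$ be a family of at most $n^c$ subsets, for a constant $c$. Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $P$. Write
$$N(A)=|\{i:Z_i\in A\}|,\qquad D(A,B)=nP(A\triangle B),$$
and let $\mathrm{Ball}(A,m)=\{B\in\mathcal A:D(A,B)\le m\}$. We consider two notions of a *critical* set $A$.

- **(I)** $N(B)\le N(A)+g$ for all $B\in\mathcal A$.
- **(II)** For a given cost function $\omega:\mathcal A\to\mathbb R$, we have $|N(A)-k|\le g$, and $N(B)\le N(A)+g$ whenever $\omega(B)\le\omega(A)$.

In case (I) we take $\omega$ to be constant.

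**Lemma 7.** *Let $m\ge g^2+\ell^{12}$. In either case there is a probability measure $\nu$ on $\mathcal A$ such that, for every $A\in\mathcal A$,*
$$\Pr[\mathrm{Ball}(A,m)\text{ contains a critical set}]\le O(\ell^4)\,\nu\bigl(\mathrm{Ball}(A,m\ell^5)\bigr)+e^{-\Omega(\ell^2)}.$$

**Proof.** Assume $|\mathcal A|\ge2$ and $m\ell^5<n$, since otherwise the claim is trivial. The plan is to fix a rule that selects a winner from a sample. We then perturb $S$, changing its law only slightly, so that a critical set near $A$ forces the winner to be near $A$.

Put $u_A=U_A\sqrt{|\Omega|/n}$ and $b_A=\beta_A\sqrt{n/|\Omega|}$, with $U_A,\beta_A$ from Lemma 6. Then $n\mathrm E_Pu_A^2\le1$. Define
$$s(A,B)=n\mathrm E_P[u_A(1_A-1_B)]+b_A-b_B.$$
We have
$$\frac{\sqrt{D(A,B)}}{9c\ell}\le s(A,B)\le2\sqrt{D(A,B)}. \tag{1}$$
The lower bound is Lemma 6. The upper bound follows by applying Cauchy–Schwarz to $s(A,B)+s(B,A)$. From $s\ge0$ we also get $|b_A-b_B|\le\sqrt n$, so after a common shift every $|b_A|\le\sqrt n$.

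*The measure $\nu$.* For a sample $S'$ of size $n$ with counts $N'$, let $\Phi(B)=N'(B)+b_B/\ell$. Break all ties by a fixed order.

In case (I), let $W$ maximize $\Phi$, and let $\nu$ be the law of $W$ when $S'\sim P^n$.

In case (II), let $\Theta$ be the set of multiples of $\sqrt m$ within $4\sqrt n$ of $k$. For $\vartheta\in\Theta$, let $W_\vartheta$ have least cost among the sets with $\Phi\ge\vartheta$. If there is no such set, let it be the first member of $\mathcal A$. Let $\nu$ be the law of $W_\vartheta$ when $S'\sim P^n$ and $\vartheta$ is independent and uniform on $\Theta$. In neither case does $\nu$ depend on $A$.

*The perturbation.* Fix $A$ and put $\tau=\ell^{-8}$. Obtain $\tilde u$ from $u_A/\ell$ by replacing values of magnitude above $\tau/4$ with zero. Let $\mu=\mathrm E_P\tilde u$ and $f=\tilde u-\mu$. Then
$$|\mu|\le n^{-1/2},\qquad |f|\le\tau/2,\qquad n\mathrm E_Pf^2\le\ell^{-2},\qquad n\mathrm E_P|\tilde u-u_A/\ell|\le4\ell^6. \tag{2}$$
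The last bound uses $|t|\le4t^2/\tau$ for $|t|>\tau/4$.

Put each index into a set $I$ independently with probability $\tau$. Form $S'$ from $S$ by replacing each $Z_i$, $i\in I$, with a fresh draw from $(1+f/\tau)P$. The entries $Z_i'$ of $S'$ are i.i.d. with law $(1+f)P$.

The likelihood ratio of $S'$ against $P^n$ is at most $\exp\sum_if(Z_i')$. The sum has mean at most $\ell^{-2}$, and Bernstein's inequality applied to $\ell^2f$ shows that it is overwhelmingly $O(1)$. So for every set $\mathcal E$ of samples,
$$\Pr[S'\in\mathcal E]\le O(1)\,P^n(\mathcal E)+e^{-\Omega(\ell^2)}. \tag{3}$$

*Its effect on scores.* Take any $B$, and write $\varphi=1_A-1_B$ and $D=D(A,B)$. The sum $\sum_i(\varphi(Z_i')-\varphi(Z_i))$ has variance $O(\tau D)$. By (2), its mean is
$$n\mathrm E_P[f\varphi]=n\mathrm E_P[u_A\varphi]/\ell-\mu\,n\mathrm E_P\varphi+O(\ell^6).$$
Also, $n\mathrm E_P\varphi$ is overwhelmingly within $\ell\sqrt D+\ell^2$ of $N(A)-N(B)$. Therefore, overwhelmingly, for all $B$ at once,
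$$\Phi(A)-\Phi(B)=(1-\mu)\bigl(N(A)-N(B)\bigr)+\frac{s(A,B)}{\ell}+O\Bigl(\frac{\sqrt{D(A,B)}}{\ell^3}+\ell^6\Bigr). \tag{4}$$

Suppose that $A^\circ\in\mathrm{Ball}(A,m)$ is critical. Let $B$ satisfy $\omega(B)\le\omega(A^\circ)$ and $D=D(A,B)>m\ell^5$. Subtract (4) for $A^\circ$ from (4) for $B$. Using (1) and $g,\ell^6\le\sqrt m$, we get
$$\Phi(A^\circ)-\Phi(B)\ \ge\ \frac{\sqrt D}{9c\ell^2}-O\Bigl(\frac{\sqrt D}{\ell^3}+\sqrt m\Bigr)\ >\ \sqrt m. \tag{5}$$
In case (I) this forces $W\in\mathrm{Ball}(A,m\ell^5)$, and (3) completes the proof.

*Case (II).* By (2) and Bernstein's inequality, overwhelmingly $|N'(B)-N(B)|\le\sqrt n$ for all $B$. Rounding $\Phi(A^\circ)$ down to a multiple of $\sqrt m$ therefore gives some $\vartheta\in\Theta$. For this $\vartheta$,
$$W_\vartheta\in\mathrm{Ball}(A,m\ell^5)\qquad\text{and}\qquad N(A)=k+\Phi(A)-\vartheta+O(\sqrt m). \tag{6}$$
The first statement follows from (5), because $\omega(W_\vartheta)\le\omega(A^\circ)$ and $\Phi(W_\vartheta)>\Phi(A^\circ)-\sqrt m$. The second follows from (4) with $B=A^\circ$. Here we use $|N(A^\circ)-k|\le\sqrt m$ and the overwhelming bound $|\mu|\,|N(A)-N(A^\circ)|=O(m/\sqrt n)=O(\sqrt m)$.

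We may assume that $q/2\le P(A)\le(1+q)/2$. Otherwise, overwhelmingly, no set in $\mathrm{Ball}(A,m)$ has count within $g$ of $k$. Also, $|I|\ge\tau n/2$ overwhelmingly.

Now fix $\vartheta$ and condition on $(I,S')$. This determines $W_\vartheta$ and $\Phi(A)$. The discarded points $Z_i$, $i\in I$, remain i.i.d. with law $P$, so $N(A)$ is a constant plus a binomial variable of variance $\Omega(\tau n)$. The second statement of (6) thus has conditional probability $O(\sqrt{m/(\tau n)})$.

Sum over $\vartheta$ and apply (3). Up to $e^{-\Omega(\ell^2)}$, the probability in the lemma is at most
$$O\bigl(\sqrt{m/(\tau n)}\bigr)\,|\Theta|\;\nu\bigl(\mathrm{Ball}(A,m\ell^5)\bigr).$$
Since $|\Theta|=O(\sqrt{n/m})$ and $\tau^{-1/2}=\ell^4$, the lemma follows. □

We return to the geometric problems. The *trace* of a point $z$ is $\{i:h_i\cdot z>0\}$. The trace of a slab is the set of indices of the observations in it.

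**Lemma 8.** *Let the observations be i.i.d. from any distribution, and let $g\ge1$. The traces of the $g$-critical points, or of the $g$-critical slabs of all half-widths together, can be divided into $K$ classes, where $\mathrm EK=O(n^\delta)$ and two traces in one class differ in at most $g^2\ell^{O(1)}$ indices.*

**Proof.** We first treat the finite setting of Lemma 7. Let $p=\lceil2c/\delta\rceil$ and $\rho_i=(g^2+\ell^{12})\ell^{6i}$ for $0\le i\le p$. Let $\nu$ be the average of the uniform measure on $\mathcal A$ and the $p$ measures that Lemma 7 gives for $m=\rho_0,\dots,\rho_{p-1}$.

Every ball has measure between $n^{-c}/(p+1)$ and 1. So each $A$ can be assigned an index $i<p$ with
$$\nu\bigl(\mathrm{Ball}(A,\rho_{i+1}/2)\bigr)\le O(n^{\delta/2})\,\nu\bigl(\mathrm{Ball}(A,\rho_i/2)\bigr).$$
Among the sets with index $i$, choose a maximal subfamily with pairwise distances greater than $\rho_i$. The balls of radius $\rho_i$ about its members cover the sets with index $i$. The balls of radius $\rho_i/2$ about them are disjoint.

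Since $\rho_i\ell^5\le\rho_{i+1}/2$, Lemma 7 shows that the expected number of covering balls containing a critical set is $O(\ell^4n^{\delta/2})$. Overwhelmingly, any two sets $A,B$ differ on at most $2D(A,B)+2\ell^2$ sample points, and these balls then give the required classes. On the exceptional event, use one class per trace.

For a general distribution, draw a pool of $n^2$ i.i.d. observations, and let $\Omega$ be its index set. Let $\mathcal A$ be the family of traces on the pool, which has size $n^{O(d)}$. For LMS, let $\omega(A)$ be the least half-width of a closed slab containing $A$. Now draw $n$ members of the pool with replacement.

A $g$-critical point of this sample has a pool trace that is critical in sense (I). A $g$-critical slab of half-width $w$ has a pool trace $A$ with $\omega(A)<w$. Every $B$ with $\omega(B)\le\omega(A)$ then fits in an open slab of half-width $w$, so $A$ is critical in sense (II).

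Let $K$ be the least possible number of classes, a function of the sample alone. We have shown that $\mathrm EK=O(n^\delta)$ for every pool. With probability at least $1/2$ the drawn indices are distinct, and conditionally on this the sample is i.i.d. from the original distribution. This conditioning at most doubles $\mathrm EK$. □

### 5.3. Counting active cells

Two points *disagree* on a constraint if exactly one of them satisfies it.

**Lemma 9.** *For i.i.d. observations, the following hold overwhelmingly, for all levels $j$ and, in the case of LMS, for all $w$ at once.*

*(a) A cell of level $j$ is crossed by $O(m_j\ell^2)$ constraints and is split by $O(\ell^2n_{j+1}/n_j)$ of them.*

*(b) A set of points that pairwise disagree on at most $m_j\ell^{O(1)}$ constraints meets at most $n_j^{d/2}\ell^{O(1)}$ cells of level $j$.*

**Proof.** Consider the sets $T$ of observations of two kinds: those having a constraint that crosses a given cell, and those having a constraint on which two given points disagree. Each such set is determined by $O(1)$ sign vectors in each group. So there are $n^{O(1)}$ of them, even as $w$ varies.

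The observations are in uniformly random order. By the Chernoff bounds for sampling without replacement, the following two statements hold overwhelmingly for all $T$ and $j$:

- $T$ contains at most $2|T|/m_j+\ell^2$ of the first $n_j$ observations.
- If it contains none of them, then $|T|\le m_j\ell^2$.

For $j\ge1$, no constraint of the first $n_j$ observations crosses a cell of level $j$. Since $m_0=n$, part (a) follows at every level.

For (b), take a cell of level $i<j$. Two points of the given set disagree on only $\ell^{O(1)}$ constraints of the first $n_{i+1}\le n_j$ observations. By Lemma 1 and part (a), the set meets at most $(n_{i+1}/n_i)^{d/2}\ell^{O(1)}$ children of this cell. Multiply over the boundedly many levels. □

**Proof of Theorem 2.** The worst-case time is polynomial, so we may ignore the failure of overwhelming events. Let $a_j$ be the number of active cells at level $j$. By Lemma 9(a), each has $n^{O(\delta)}$ children. By Lemma 4, and since $d\ge2$, constructing and bounding a child takes $m_j^{d/2}n^{O(\delta)}$ time. The total time of decompose is therefore
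$$n^{O(\delta)}\Bigl(n^{d/2}+\sum_{j<J}a_j\,m_j^{d/2}\Bigr). \tag{7}$$

Apply Lemma 8 with $g=2g_j$. This gives $K_j$ classes, in each of which traces differ in at most $R=m_j\ell^{O(1)}$ indices. By Lemma 5, each active cell of level $j$ contains a point whose trace lies in one of these classes.

For hemispheres, the difference between two traces is exactly the set of disagreements. Lemma 9(b) gives $a_j\le K_jn_j^{d/2}\ell^{O(1)}$. Substitute in (7), use $n_jm_j=n$, and take expectations. Rescaling $\delta$ proves (a).

For LMS there is one more source of disagreement: an observation may lie above one slab and below another. Fix $w$ and a class. We divide its slabs of half-width $w$ into $O(n_j^{d/\alpha})$ parts, each satisfying the hypothesis of Lemma 9(b).

If $R+2g_j\ge\gamma n/2$, one part suffices, since there are only $2n=O(R+g_j)$ constraints. Otherwise any two slabs of the class, with parameters $\theta$ and $\theta'$, share more than $(q-\gamma/2)n$ observations. Each shared observation satisfies $|x_i\cdot(\theta-\theta')|<2w$.

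By (D) and the uniform convergence inequality of Vapnik and Chervonenkis (1971), overwhelmingly every unit vector $u$ has $|x_i\cdot u|\le\gamma$ for at most $(q-\gamma/2)n$ observations. Hence $\|\theta-\theta'\|<2w/\gamma$. Put $\Lambda=n_j^{1/\alpha}$. A grid divides these parameters into $O(\Lambda^d)$ parts of diameter less than $2w/\Lambda$.

Within one part, the residual of an observation with $\|x_i\|\le\Lambda$ varies by less than $2w$. Such an observation cannot pass from one side of the slab to the other. By (D) and the Markov and Bernstein inequalities, overwhelmingly only $O(m_j+\ell^2)$ observations have $\|x_i\|>\Lambda$. So two members of a part disagree on at most $m_j\ell^{O(1)}$ constraints.

Lemma 9(b) now gives $a_j\le K_j\,n_j^{d/2+d/\alpha}\ell^{O(1)}$, and $K_j$ does not depend on $w$. By (7), the time of the test is at most
$$n^{d/2+d/\alpha+O(\delta)}\Bigl(1+\sum_{j<J}K_j\Bigr)$$
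for all $w$ simultaneously. Apply Lemma 3, take expectations, and rescale $\delta$. □

**Corollary 1.** *Fix a law for $x$ with finite moments of all orders and with $\Pr[x\cdot u=0]<q$ for every $u\ne0$. For fixed $d\ge2$ and $\delta>0$, LMS on $n$ i.i.d. observations can be solved exactly in expected time $O(n^{d/2+\delta})$, uniformly over all conditional laws of $y$ given $x$.*

**Proof.** Suppose the second part of (D) failed for every $\gamma=1/j$, with unit vectors $u_j$. A subsequence converges to a unit vector $u$, and Fatou's lemma gives $\Pr[x\cdot u=0]\ge q$, a contradiction. So (D) holds with $\alpha=2d/\delta$. Apply Theorem 2(b) with $\delta/2$. □

## 6. Optimality of the exponent

A sample of size $n$ can encode an arbitrary instance of size about $\sqrt n$.

**Theorem 3.** *Fix $d\ge3$ and $0<q<1$. There is $\gamma>0$ with the following property. Suppose that, for some $\beta\ge1$, an exact algorithm takes expected time $O(n^\beta)$ on i.i.d. samples, uniformly over one of these two families:*

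*(a) all distributions for the hemisphere problem;*

*(b) all LMS distributions with $\|x\|\le2$ that satisfy the second part of (D).*

*Then $\max F$ can be computed for any $m$ integer vectors in $\mathbb R^{d+1}$ in $O(m^{2\beta}\log^{O(1)}m)$ expected operations, with error probability at most $1/3$.*

**Proof.** (a) Draw $n=Cm^2\log m$ of the vectors with replacement, for a large constant $C$. There are $O(m^d)$ traces. By Hoeffding's inequality, with probability at least $2/3$ every trace has sample frequency within $1/(3m)$ of its true frequency. A maximizer for the sample is then a maximizer for the instance.

(b) The optimum is attained on an open set, so it suffices to treat $z_0=1$ and $z_0=-1$ separately. Each case is a system of strict inequalities in $\theta\in\mathbb R^d$. Remove the constant inequalities, and again write $m$ for the number that remain.

Let $V\ge2$ bound the magnitudes of the coefficients. No normal vector is orthogonal to $(1,2V,\dots,(2V)^{d-1})$. Take this vector as the first basis vector and shrink the other basis vectors. After division by positive constants, the inequalities become
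$$\sigma_j(x_j\cdot\theta-c_j)>0,$$
where $\sigma_j=\pm1$, the first coordinate of $x_j$ is 1, and $\|x_j\|\le2$. Every feasible subsystem has a solution of norm $V^{O(1)}$. By rescaling $\theta$, we may assume that $|c_j|\le1/4$ and that the optimum value, $\mathrm{OPT}$, is attained with $\|\theta\|\le1/4$.

Let $\eta=\min(q,1-q)/6$. Fix a set $X$ of $\lceil d/\eta\rceil$ vectors with first coordinate 1 and norm at most 2, any $d$ of which are linearly independent. Choose $0<\gamma\le q/2$ so that each unit $u$ has $|x\cdot u|\le\gamma$ for fewer than $d$ members of $X$. Put $Y=2+2/\gamma$. To decide whether $\mathrm{OPT}\ge\kappa$, where $1\le\kappa\le m$, use the following mixture:

- With probability $\eta$, take $(x_j,c_j+\sigma_j)$ for a uniform $j$.
- With probability $q-\eta(\kappa-\frac12)/m$, take $(x,0)$ with $x$ uniform on $X$.
- Otherwise take $x$ uniform on $X$ and, independently, $y$ uniform on $\{Y,2Y,\dots,\lceil1/\eta\rceil Y\}$.

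This design has $\Pr[|x\cdot u|\le\gamma]\le2\eta\le q-\gamma$.

Consider an open slab of half-width 1. If it contains a point of the third kind, then $\|\theta\|>1/\gamma$. Each kind then contributes mass at most $\eta$, for a total of at most $q/2$.

The slab contains the $j$th point of the first kind only if inequality $j$ holds. When $\|\theta\|\le1/4$, the converse is true as well, and the slab contains all points of the second kind. The largest mass of a slab is therefore
$$q+\eta\bigl(\mathrm{OPT}-\kappa+\tfrac12\bigr)/m .$$

Slabs cut out $m^{O(1)}$ subsets of the support. With $n=Cm^2\log m$ samples, all their frequencies are accurate to within $\eta/(4m)$, except with probability $1/(10m)$. In that case $w^*(k)<1$ exactly when $\mathrm{OPT}\ge\kappa$. A binary search on $\kappa$ completes the reduction. □

## 7. Concluding remarks

On i.i.d. data, branch-and-bound solves the densest hemisphere problem exactly in nearly the square root of the best known worst-case time, for every distribution. It does the same for LMS when the design is light-tailed and nondegenerate. This gives a reason for the kind of behavior that Mount et al. (2007) observed: pruning succeeds without any trend in the data, because sampling fluctuations separate the competing fits.

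The analysis applies to simplex decomposition, whose bounding routine differs from that of their planar algorithm. We have not implemented it, and its constants grow quickly as $\delta$ decreases. The optimality statement is relative to the worst-case problem and is not an unconditional lower bound.

Two questions remain. One is whether the factor $n^\delta$ can be replaced by a power of $\log n$. The other is how heavy the tails of the design may be while LMS keeps the exponent $d/2$. Lemma 8 needs no condition on the design, so this second question concerns only the geometry of slabs.
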